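# Generic Smooth Space Curves Are Prime: Sharp Identifiability Thresholds and Oracle Seriation under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study samples from an unknown curve, corrupted by independent additive noise of unknown law and fixed size. For an open dense set of smooth curves and smooth positive sampling densities in $\mathbb R^d$, $d\ge3$, we prove that the moment generating function of the signal is *prime*: its complex zero set is one irreducible hypersurface or a conjugate pair, of multiplicity one. The same holds for closed manifolds of codimension at least two.

Among prime signals, both the signal and the centered noise law are identifiable whenever the noise is smaller than the signal. Size can be measured by diameter, or by a cumulant scale that allows unbounded noise. Both thresholds are sharp, and neither requires symmetry, independent coordinates, or noise below the reach. For sub-Gaussian noise of any size, a second prime explanation of the data must be a factor of the noise.

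On any known compact class of prime curves with noise below one of the thresholds, an estimator asymptotically attains the Kendall's $\tau$ of an oracle that knows the model. Regular finite-dimensional prime families are recovered at rate $n^{-1/2}$ under sub-Gaussian noise below the cumulant threshold.

## 1 Problem Formulation

A *signal* is a $C^\infty$ embedding $\gamma:T\to\mathbb R^d$ together with a $C^\infty$ strictly positive probability density $f$ on $T$. For seriation, $T=[0,1]$ and its dimension is $k=1$. We also allow $T$ to be a closed connected manifold of dimension $k\ge1$. The observations are

$$x_i=\gamma(\theta_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where $\theta_i\sim f$ and $\epsilon_i\sim\nu$ are all independent and $\nu$ has mean zero. None of $\gamma,f,\nu$ is known. Write $\mathcal M=\gamma(T)$, and let $\mu$ be the law of $\gamma(\theta_1)$, which we also call the signal. The data have law $\mu*\nu$.

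For $T=[0,1]$, scores $y\in\mathbb R^n$ are judged by the absolute value of

$$\tau(y,\theta)=\frac1{n(n-1)}\sum_{i\ne j}\operatorname{sgn}(y_i-y_j)\operatorname{sgn}(\theta_i-\theta_j).$$

Our benchmark is

$$\tau^*=\sup_{s}\ \mathbb E\big[\operatorname{sgn}(s(x_1)-s(x_2))\operatorname{sgn}(\theta_1-\theta_2)\big],$$

where $s:\mathbb R^d\to\mathbb R$ ranges over measurable functions. We ask when $\mu*\nu$ determines $\mu$, and whether $\tau^*$ can then be attained from data.

## 2 Overview of Related Work and the Method

The STAGE paper [1] poses seriation with zero-mean sub-Gaussian noise of unspecified law. Its guarantee assumes bounded noise with $\sqrt d\,\sigma\le1/\kappa$, where $\kappa$ bounds the curvature. The error bound has a floor that depends on noise and curvature. That paper observes that some error is unavoidable. It leaves open how much comes from the noise itself and how much from not knowing the model.

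### 2.1 Curve and Manifold Estimation under Noise

One line of work allows a largely unspecified noise law, but needs the noise to shrink for consistency [2, 3, 4]. Another allows noise of fixed size and takes it to be Gaussian [5, 6, 7].

### 2.2 Deconvolution with Unknown Noise

The closest statistical work is that of Gassiat, Le Corff and Lehéricy [8] and Capitao-Miniconi, Gassiat and Lehéricy [9]. They identify a signal when the noise splits into two independent blocks of coordinates. They cover very general signals and obtain logarithmic rates. We restrict the signal and drop that independence. In one dimension, Delaigle and Hall [10] assume symmetric noise and an indecomposability property of the signal.

The idea of separating convolution factors through their complex zero sets is due to Lane and Bates [11]. Proving irreducibility for a given class of continuous objects is the hard part; see Rubel, Squires and Taylor [12] for certain sums of entire functions. For convex bodies, Bianchi [13] extends Kobayashi's asymptotics of the zero set and asks for geometric conditions that imply irreducibility.

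### 2.3 Our Approach: Reading the Curve from a Complex Zero Set

Let $\Phi_\mu(z)=\int e^{\langle z,x\rangle}d\mu(x)$ for $z\in\mathbb C^d$, with the bilinear pairing. Noise multiplies $\Phi_\mu$ by $\Phi_\nu$, so it cannot remove zeros. **We show that, among generic signals, any small open piece of the zero set determines the signal up to translation.** The proof has three stages.

1. **Local structure.** Stationary phase approximates $\Phi_\mu$ by a finite exponential sum. Where three terms dominate, the zeros form one connected sheet.
2. **Global connection.** Two-term sheets join the three-term sheets. Bochner's tube theorem then excludes other components from the region they enclose.
3. **Removing the remainder.** All other components are algebraic, and generically there are none.

The use of triangular faces is modeled on indecomposability criteria for polytopes and polynomials [14, 15].

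## 3 The Estimators

### 3.1 Fitting the Model

Let $\mathcal K$ be a known compact set of triples $\xi=(\gamma,f,\nu)$ on a fixed $T$. Signals carry the $C^\infty$ topology and noise laws the weak topology. Write $Q_\xi=\mu*\nu$. Let $\widehat\xi\in\mathcal K$ be a measurable minimizer of the bounded-Lipschitz distance from $Q_\xi$ to the empirical law, and let $\widehat{\mathcal M}$ be its manifold.

### 3.2 Final Ordering

Let $T=[0,1]$. Enumerate the polynomials on $\mathbb R^d$ with rational coefficients as $s_1,s_2,\dots$. Draw independent uniform variables $U_i\in[0,1]$ and set

$$y^{(j)}_i=s_j(x_i)+U_i,\qquad \Psi_j(\xi)=\mathbb E_\xi\,\tau(y^{(j)},\theta).$$

The value $\Psi_j$ does not depend on $n$. Output $\widehat y=y^{(j)}$ for an index $j\le m_n$ that maximizes $|\Psi_j(\widehat\xi)|$. The sequence $m_n\to\infty$ depends only on $\mathcal K$ and is chosen in Appendix B.3.

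### 3.3 Zero Matching for Parametric Families

For a family $(\mu_\beta)_{\beta\in B}$ with means $m_\beta$, the noise need not be modeled. Put $\widehat\Phi(z)=n^{-1}\sum_ie^{\langle z,x_i\rangle}$, fix $r>0$, and let $\widehat\beta$ minimize

$$J_n(\beta)=\|\bar x-m_\beta\|+\sup\big\{|\widehat\Phi(z)|:\ \Phi_{\mu_\beta}(z)=0,\ \|z\|<r\big\}.\tag{1}$$

## 4 Theoretical Analysis

Since $\mu$ is real, the zero set $Z(\Phi_\mu)$ is invariant under complex conjugation.

**Definition 1.** A signal is *prime* if $Z(\Phi_\mu)=V\cup\overline V$ for an irreducible analytic hypersurface $V$ on which $\Phi_\mu$ vanishes with multiplicity one. The case $V=\overline V$ is allowed.

**Theorem 1** (Main result).

*(a) If $d\ge k+2$, the prime signals on $T$ contain a set that is open and dense in the $C^\infty$ topology.*

*(b) Let $T=[0,1]$ and $d\ge2$. Suppose some linear image of $\gamma$ in the plane regularly parametrizes the graph of a function with positive second derivative. Then $(\gamma,f)$ is prime for every smooth positive density $f$.*

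To compare signal and noise, let $\operatorname{diam}\nu$ be the diameter of the support of $\nu$. Define the *cumulant scale*

$$\sigma_*(\nu)=\inf\{s>0:\ \Phi_\nu\text{ converges absolutely and has no zero in }\|z\|<1/s\}.$$

Every Gaussian has $\sigma_*=0$, and $\sigma_*(\nu*\nu')=\max\{\sigma_*(\nu),\sigma_*(\nu')\}$.

**Lemma 1.** *If $\mathbb E\,e^{|\langle v,\epsilon\rangle|/\sigma}\le2$ for all unit vectors $v$, then $\sigma_*(\nu)\le2\sigma$. Every signal satisfies $\sigma_*(\mu)\ge\|\operatorname{Cov}\mu\|_{\rm op}/(4\operatorname{diam}\mu)$.*

**Theorem 2** (Sharp identifiability). *Let $\mu,\mu'$ be prime signals, possibly on different $T$. Let $\nu,\nu'$ be centered laws with $\mu*\nu=\mu'*\nu'$. Then $\mu=\mu'$ and $\nu=\nu'$ in each of the following cases.*

*(a) $\sigma_*(\nu)<\sigma_*(\mu)$ and $\sigma_*(\nu')<\sigma_*(\mu')$.*

*(b) $\operatorname{diam}\nu<\operatorname{diam}\mu$ and $\operatorname{diam}\nu'<\operatorname{diam}\mu'$.*

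*(c) $\nu$ is sub-Gaussian and is the law of a finite sum of independent vectors, each elliptically symmetric or supported on a line.*

*In (a) and (b), "$<$" cannot be replaced by "$\le$". For an arbitrary sub-Gaussian $\nu$, either $\mu'=\mu$ or $\Phi_\nu/\Phi_{\mu'}$ is entire, and at most countably many $\mu'$ are possible.*

**Assumption 1.** *Every signal in the compact class $\mathcal K$ is prime. Either all triples in $\mathcal K$ satisfy $\sigma_*(\nu)<\sigma_*(\mu)$, or all satisfy $\operatorname{diam}\nu<\operatorname{diam}\mu$, or all have noise as in (c).*

Write $d_H$ for the Hausdorff distance.

**Theorem 3** (Oracle seriation). *Under Assumption 1, $\sup_{\mathcal K}\mathbb E\,d_H(\widehat{\mathcal M},\mathcal M)\to0$. If $T=[0,1]$, then for every triple in $\mathcal K$,*

$$\mathbb E\,|\tau(\widehat y,\theta)|\to\tau^*.$$

*Any scores $y$ computed from the observations, even with knowledge of $(\gamma,f,\nu)$, satisfy $\limsup_n\mathbb E|\tau(y,\theta)|\le\tau^*$.*

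**Theorem 4** (Parametric rate). *Let $(\gamma_\beta,f_\beta)$ be a jointly smooth family of signals defined near a compact set $B\subset\mathbb R^q$. Suppose that at each $\beta\in B$ the signal is prime and $\beta\mapsto\Phi_{\mu_\beta}$ has injective differential. Let the true signal have its parameter in $B$, and let $\nu$ be sub-Gaussian with*

$$\sigma_*(\nu)<1/r<\sigma_*(\mu_\beta)\quad\text{for all }\beta\in B.$$

*Then the estimator (1) satisfies $\mathbb E\,d_H(\mathcal M_{\widehat\beta},\mathcal M)^2\le C/n$, where $C$ depends on the family, $r$ and the true model.*

Appendix A proves Theorem 1. Appendix B contains the remaining proofs.

### 4.1 Interpretation of the Results

Neither threshold imposes a bound in terms of curvature, reach or ambient dimension. Bounded noise may be almost as wide as the whole curve, so it can mix many distinct folds. By Lemma 1, case (a) covers every sub-exponential law with parameter

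$$\sigma<\frac{\|\operatorname{Cov}\mu\|_{\rm op}}{8\operatorname{diam}\mu},$$

plus an independent Gaussian of arbitrary unknown covariance. For example, $\mathcal K$ can be any compact set of prime signals, paired with *all* centered laws satisfying the moment bound of Lemma 1 for a fixed $\sigma$ below these values.

**The information limit.** Theorem 3 gives the exact value of the limit discussed in [1, §4.1]. Under Assumption 1, the unavoidable asymptotic error is $1-\tau^*$. Not knowing the curve, the sampling density or the noise law adds nothing to it.

## 5 Examples

**Fourier curves.** The high-dimensional experiments of [1] use $\gamma(t)=\sum_{j\le J}(a_j\sin2\pi jt+b_j\cos2\pi jt)$ on $[0,1/4]$, with Gaussian coefficients and $d\ge2J$. The coefficient vectors are almost surely linearly independent. A quarter circle is then a linear image of $\gamma$, so Theorem 1(b) applies.

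With $f$ fixed, any compact set of such coefficients is a family as in Theorem 4. Indeed, if a variation $\dot\gamma$ leaves $\Phi$ unchanged to first order, then $\int\langle\nabla\psi(\gamma),\dot\gamma\rangle f=0$ for every smooth $\psi$. Along an embedded arc $\nabla\psi$ can be prescribed freely, so $\dot\gamma=0$.

**Straight segments.** Primality cannot simply be dropped. Let $c$ be uniform on $\{0,1/N,\dots,(N-1)/N\}$. On $[0,1/N]$, let $\rho$ be uniform and let $\rho'$ have density $N(1-\frac12\cos2\pi Nt)$. Both $c*\rho$ and $c*\rho'$ are smooth positive densities on $[0,1]$, and $(c*\rho)*\rho'=(c*\rho')*\rho$. Since $\rho$ and $\rho'$ have the same mean, identifiability fails under arbitrarily small centered noise.

## 6 Discussion and Limitations

**Geometry.** The proofs use $C^\infty$ signals, and uniqueness is among prime signals. We do not prove that primality is generic for planar curves or hypersurfaces. Orientability, which limits the extension of STAGE to $k>1$, plays no role.

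**Estimation.** Theorem 3 needs a known compact class and gives no rate. The dimension $d$ is fixed in all limits. We make no claim of computational efficiency.

## 7 Conclusion

A generic smooth space curve cannot be split into convolution factors. This yields sharp thresholds for identifying it, among prime signals, under noise of unknown law. On compact classes below those thresholds, its samples can asymptotically be ordered as well as if the model were known.

## A Detailed Proof of Theorem 1

**Preliminary results.** We use four classical facts.

- **(F1)** If a probability measure $\rho$ on $\mathbb R$ has support of finite diameter $w$, then $\Phi_\rho$ has $(w/\pi+o(1))r$ zeros in $|\zeta|\le r$, counted with multiplicity [16].
- **(F2)** A holomorphic function on $\Omega+i\mathbb R^d$, with $\Omega$ open and connected, extends to $\operatorname{conv}\Omega+i\mathbb R^d$ (Bochner). Complements of analytic hypersurfaces are pseudoconvex. Pseudoconvexity passes to interiors of intersections and to increasing unions. Pseudoconvex domains are domains of holomorphy [17, Chs. 2, 4].
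- **(F3)** An effective divisor bounded by the divisor of an entire function of order at most one is itself the divisor of such a function [18, Ch. 3].
- **(F4)** If almost every linear function has exactly two critical points on a closed connected $k$-submanifold of $\mathbb R^d$, the submanifold lies in an affine subspace of dimension $k+1$ [19].

Write $\Phi=\Phi_\mu$. A *component* means an irreducible component of $Z(\Phi)$. A zero is *simple* if $d\Phi\ne0$ there. A connected set of simple zeros lies on one component, which has multiplicity one, and meets no other.

For $u\in\mathbb R^d$, the *landmarks* $p_1,\dots,p_m$ are the images under $\gamma$ of the critical points of $\langle u,\gamma\rangle$ and of the endpoints of $T$, if any. Call $u$ *regular* if all critical points are interior and nondegenerate, and the heights $\langle u,p_j\rangle$ are distinct. Regular directions are dense: Sard's theorem gives nondegeneracy, and the heights, as functions of $u$, have the distinct gradients $p_j$.

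Call a regular direction *good* if $m\ge3$ and any four or fewer landmarks are affinely independent. Both conditions are open in $(\gamma,u)$.

Fix $\alpha_0=(\gamma_0,f_0,u_0)$ with $u_0$ regular. A statement holds *eventually* if it holds for all $\alpha=(\gamma,f,u)$ in some neighborhood of $\alpha_0$ and all $\lambda$ above some threshold. Put $v_j=k/2$ for a critical point and $v_j=1$ for an endpoint.

**Lemma 2** (Asymptotics).

*(a) There are nonzero numbers $a_j$, continuous in $\alpha$, with the following property. Set $E_j(z)=a_j\lambda^{-v_j}e^{\langle z,p_j\rangle}$. For all $C,\eta>0$, eventually*

$$\Big|\Phi(z)-\sum_jE_j(z)\Big|\le\eta\max_j|E_j(z)|\qquad\text{for }\|z-i\lambda u\|\le C\log\lambda.$$

*(b) There is $C$ such that, for $\alpha$ near $\alpha_0$,*

$$|\Phi(\zeta u)|\ge|\zeta|^{-C}\,\Phi((\operatorname{Re}\zeta)u)>0\qquad\text{if }|\zeta|\ge C\text{ and }|\operatorname{Re}\zeta|\ge C\log|\zeta|.$$

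*Proof.* (a) Write $z=i\lambda u+w$ and treat $fe^{\langle w,\gamma\rangle}$ as the amplitude. Its derivatives of order $N$ are $O(\lambda^{C'}\log^N\lambda)$, with $C'$ independent of $N$. Apply stationary phase [20, Thm. 7.7.5] near the critical points, and integrate by parts elsewhere.

The leading terms are the $E_j$, where $a_j$ is a nonzero multiple of the value of $f$ at the landmark. Each later term at $p_j$ is $O(|E_j|\lambda^{-1}\log^2\lambda)$. Since $\max_j|E_j|$ exceeds a fixed negative power of $\lambda$, expanding far enough makes the remainder negligible. Only finitely many derivatives are used, so the bounds are locally uniform in $\alpha$.

(b) By symmetry take $\operatorname{Re}\zeta\ge0$. The function $\langle u,\gamma\rangle$ attains its maximum $h$ at a single landmark $p_j$. In local coordinates it equals $h-\|s\|^2$, or $h-s$ with $s\ge0$ at an endpoint. The Gaussian integral, or integration by parts, gives

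$$\Phi(\zeta u)=e^{\zeta h}\Big(c\,\zeta^{-v_j}\big(1+O(|\zeta|^{-1})\big)+O(e^{-c'\operatorname{Re}\zeta})\Big)$$

with $c,c'>0$. This is uniform in the half-plane and locally uniform in $\alpha$. Finally, $\Phi((\operatorname{Re}\zeta)u)\le e^{h\operatorname{Re}\zeta}$. $\square$

**Lemma 3** (One component). *Suppose $u_0$ is good. There are a neighborhood $\mathcal N$ of $(\gamma_0,f_0)$, a real ball $U$ around $u_0$ and $r>0$ with the following property. Each signal in $\mathcal N$ has a component $V$ of multiplicity one such that no component other than $V,\overline V$ meets*

$$\{\zeta u:\ u\in U,\ \zeta\in\mathbb C,\ |\zeta|\ge r\}.$$

*Proof.* Let $\Delta$ be the convex hull of the landmarks of $\alpha_0$. It has dimension at least two. Each edge contains exactly two landmarks, and each two-dimensional face is a triangle containing exactly three. We identify these faces with sets of indices. Put $\phi_j(x)=\langle x,p_j\rangle-v_j$, so that

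$$|E_j(z)|=|a_j|\,\lambda^{\phi_j(\operatorname{Re}z/\log\lambda)}.$$

For each vertex, edge or triangle $F$, there is a point $x_F$ at which $\phi_j$ is maximal exactly for $j\in F$. To find it, first equalize these $\phi_j$, using affine independence. Then add a large multiple of a vector exposing $F$. We may take $x_F$ continuous in $\alpha$.

*Step 1: triangles.* Let $F=\{1,2,3\}$ be a triangle. Fix $C$ and consider centers

$$z_0=i\lambda u+x_F\log\lambda+iy,\qquad y\in\mathbb R^d,\ \|y\|\le C\log\lambda.$$

Take any sequence with $\alpha\to\alpha_0$ and $\lambda\to\infty$. By Lemma 2(a), a subsequence of $(\Phi/E_1)(z_0+w)$ converges locally uniformly to

$$G(w)=1+b_2e^{\langle w,p_2-p_1\rangle}+b_3e^{\langle w,p_3-p_1\rangle},\qquad|b_j|=|a_j/a_1|.$$

These limits form a compact family, so there is $R_0$ such that each has a zero of norm less than $R_0/2$.

In suitable affine coordinates, $Z(G)$ is $\{1+e^{w_1}+e^{w_2}=0\}\times\mathbb C^{d-2}$. The first factor is a $\mathbb Z^2$-cover of $\mathbb C\setminus\{0,-1\}$ through $e^{w_1}$. Loops around $0$ and $-1$ add $2\pi i$ to $w_1$ and $w_2$, respectively. So $Z(G)$ is connected. Moreover, $dG$ never vanishes.

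Fix $R\ge R_0$. The zeros of $G$ of norm at most $R+1$ lie in a connected, relatively compact open piece of $Z(G)$. By the implicit function theorem, a holomorphic function close to $G$ has a connected graph of simple zeros over this piece. The graph includes all its zeros of norm at most $R$.

Hence, eventually, all zeros of $\Phi$ in the ball $B(z_0,R)$ are simple and lie on one component, and at least one lies in $B(z_0,R_0/2)$. For a fixed signal, this component is locally constant in $(\lambda,u,y)$ because the balls overlap. It is therefore independent of these parameters and of $C,R$. Call it $V_F$.

*Step 2: edges.* Let $\{j,l\}$ be an edge and $e=(p_l-p_j)/\|p_l-p_j\|^2$. For a small fixed $\delta>0$, call $z$ *balanced* if

$$E_l(z)=-E_j(z),\qquad |E_q(z)|\le\delta|E_j(z)|\quad(q\ne j,l).$$

If $z$ is balanced and within $C\log\lambda$ of $i\lambda u$, then eventually

$$(\Phi/E_j)(z+\zeta e)=1-e^\zeta+O(\delta),\qquad|\zeta|\le1.$$

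The implied constant depends only on $\alpha_0$. For small $\delta$, Rouché's theorem gives exactly one zero in this disc, counted with multiplicity. It is simple and depends continuously on $z$. Call it the *companion* of $z$.

Let $F$ be a triangle containing the edge. There is a balanced $z'$ with $\operatorname{Im}z'=\operatorname{Im}z$ and $\operatorname{Re}z'=x_F\log\lambda+O(1)$. Indeed, choose the bounded term so that the three terms of $F$ have moduli in ratio $1:1:\delta$. The remaining terms are smaller by a power of $\lambda$.

Along the segment from $z$ to $z'$, each $E_q$ has constant argument and affine log-modulus. So the whole segment is balanced, and it stays within $O(\log\lambda)$ of $i\lambda u$. Its companions form a path of simple zeros. By Step 1, the companion of $z$ lies on $V_F$.

Balanced points exist within $O(\log\lambda)$ of $i\lambda u$: take the real part just constructed, and shift the imaginary part $\lambda u$ by a bounded multiple of $e$. Thus $V_F=V_{F'}$ whenever $F,F'$ share an edge. Any two two-dimensional faces of a polytope are joined by a chain of such faces, with consecutive ones sharing an edge. So all $V_F$ equal one component $V$.

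*Step 3: filling in.* Let $\Omega$ be the set of $x$ at which the maximizers of $\phi_j(x)$, computed at $\alpha_0$, form a vertex or an edge of $\Delta$. This set is open. It is connected, because each vertex or edge gives a nonempty convex cell, each edge cell touches both of its vertex cells, and the graph of $\Delta$ is connected. It contains the far end of almost every ray, so $\operatorname{conv}\Omega=\mathbb R^d$.

Let $Z'$ be the union of the components other than $V$. Take any sequences $\alpha_n\to\alpha_0$ and $\lambda_n\to\infty$, and set

$$D_n=\{w\in\mathbb C^d:\ i\lambda_nu_n+w\log\lambda_n\notin Z'_{\alpha_n}\}.$$

Every compact subset of $\Omega+i\mathbb R^d$ lies in $D_n$ for large $n$. Otherwise, along a subsequence, there are points $z_n\in Z'_{\alpha_n}$ whose rescalings converge in $\Omega+i\mathbb R^d$. A single term cannot dominate at a zero. So the limit lies over the cell of an edge $\{j,l\}$, the ratio $E_l(z_n)/E_j(z_n)$ tends to $-1$, and all other terms are negligible. Then $z_n$ is the companion of a balanced point $z_n+o(1)e$. It is a simple zero on $V$, a contradiction.

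Therefore $D=\bigcup_N\operatorname{int}\bigcap_{n\ge N}D_n$ is pseudoconvex and contains $\Omega+i\mathbb R^d$. By (F2), $D=\mathbb C^d$. The sequences were arbitrary. So for every $C$, eventually $Z'$ misses $B(i\lambda u,C\log\lambda)$.

By Lemma 2(b), every large zero of the form $\zeta u$, or its conjugate, lies in such a ball with $\lambda=|\operatorname{Im}\zeta|$. $\square$

**Lemma 4** (Polynomial remainder). *For each signal in $\mathcal N$, the divisor of $\Phi$ is the reduced hypersurface $V\cup\overline V$ plus the divisor of a polynomial $P$. The component $V$ is not algebraic. The degree of $P$ is bounded on $\mathcal N$, and each nonconstant $P$ has a zero in a fixed ball.*

*Proof.* By (F3), the remaining divisor is that of an entire function $A$ of order at most one, with $A(0)=1$. For complex $u$ near $u_0$, the function $A(\zeta u)$ has no zeros on $|\zeta|=r$. Let $P_u(\zeta)$ be the polynomial formed from its zeros inside this circle, with $P_u(0)=1$. Its coefficients are holomorphic in $u$.

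For real $u$ there are no other zeros, by Lemma 3. Hadamard's theorem gives

$$A(\zeta u)=e^{a(u)\zeta}P_u(\zeta),\qquad a(u)=\partial_\zeta\big[A(\zeta u)-P_u(\zeta)\big]_{\zeta=0}.$$

Both sides are holomorphic in $u$, so the identity holds for complex $u$ near $u_0$.

Take linear coordinates $(z_1,z')$ in which $u_0=(1,0)$. We have shown that $A\ne0$ when $|z_1|\ge C(1+\|z'\|)$. As in Rudin's criterion [21], form the monic polynomial in $z_1$ whose roots are the zeros of $A(\cdot,z')$. Its degree is constant, and its coefficients are entire in $z'$ with polynomial growth. It is therefore a polynomial $P$ with the same divisor as $A$.

For generic $u\in U$, the polynomial $P(\zeta u)$ has $\deg P$ roots, all in $|\zeta|<r$. Jensen's formula for $\Phi(\zeta u)$ bounds their number uniformly, since we may take $\mathcal N$ bounded in $C^0$. This proves the last sentence.

By (F1), $V\cup\overline V$ meets the line $\mathbb Cu$ infinitely often. It does not contain the origin, so $V$ is not algebraic. $\square$

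**Main argument.** By Lemma 4, a signal with a good direction is prime exactly when it has no algebraic component. We show that prime signals with a good direction form an open dense set.

*Openness.* Suppose such a signal is a limit of nonprime signals, with polynomials $P_n$. Normalize their coefficient vectors to have norm one. By Lemma 4, a subsequence converges to a nonzero polynomial $P$ that has a zero. By Hurwitz's theorem, $Z(P)\subset Z(\Phi)$. This gives an algebraic component, a contradiction.

*Density of good directions.* Perturb $\gamma$ so that $\mathcal M$ lies in no affine subspace of dimension $k+1$. Then some regular direction $u$ has at least three landmarks. For closed $T$ this follows from (F4). For an arc, take $u$ near a nonzero curvature vector.

Now add to $\gamma$ a small smooth map with values in $u^\perp$. This leaves $\langle u,\gamma\rangle$ unchanged and moves the landmarks independently in distinct parallel hyperplanes. Since $d\ge3$, a generic such move makes $u$ good.

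*Density of primes.* Fix $\gamma$ with a good direction, and write $\Phi_f$ for the transform with density $f$. It has finitely many components. Choose a density $g$ so concentrated near one point that $\Phi_g$ vanishes identically on none of them. We claim that $\Phi_f+s\Phi_g$ has an algebraic component for only countably many $s$. Then $(f+sg)/(1+s)$ gives a prime signal for arbitrarily small $s>0$.

We use the determinant method for invariant algebraic varieties [22]. Suppose the claim fails. Distinct values of $s$ share no component, so for some $N$ there are uncountably many such components of degree at most $N$. Set

$$\omega_a=\Phi_g\,\partial_a\Phi_f-\Phi_f\,\partial_a\Phi_g,\qquad X_{ab}=\omega_a\partial_b-\omega_b\partial_a.$$

These fields are unchanged if $\Phi_f$ is replaced by $\Phi_f+s\Phi_g$, and they are tangent to all its components.

Let $\mathcal E$ be the set of points at which some nonzero polynomial of degree at most $N$ vanishes together with all its iterated derivatives along the $X_{ab}$. This is a linear system in the coefficients, so $\mathcal E$ is an analytic set defined by minors. It contains uncountably many irreducible hypersurfaces. Hence $\mathcal E=\mathbb C^d$.

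Choose a simple zero of $\Phi_f$ on $V$ at which $\Phi_g\ne0$. There the $X_{ab}$ span the tangent space of $V$. So a nonzero polynomial vanishes to infinite order along $V$ at this point, and hence on all of $V$. This contradicts Lemma 4 and proves (a).

*Proof of (b).* Let $\pi:\mathbb R^d\to\mathbb R^2$ be the linear map. Pull back the normal at a generic interior point of the graph. This gives a good direction with exactly three landmarks.

Suppose the polynomial $P$ of Lemma 4 is nonconstant. A small change of $\pi$ preserves the hypothesis and makes $P\circ\pi^{\mathsf T}$ nonconstant. After an affine change in the plane, we obtain a function

$$\widetilde\Phi(z)=\int_0^1e^{z_1t+z_2\varphi(t)}g(t)\,dt,\qquad g>0,\quad\varphi''>0,\quad\varphi(0)=\varphi(1)=0,$$

that vanishes on an algebraic curve. Parametrize a branch at infinity by a convergent Laurent series $z(s)=s^Ne+O(s^{N-1})$, with $N\ge1$ and $e\ne0$.

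Suppose $e_1\ne0$. Choose a ray of $s$ along which $z/\|z\|\to v$, with $\operatorname{Re}v_1\ne0$ and $\operatorname{Re}v_2\ge0$. The function $\operatorname{Re}(v_1t+v_2\varphi(t))$ is convex with distinct end values. It has a unique maximum at an endpoint $t_0$, with nonzero slope. Rescale $t-t_0$ by $\|z\|$. Dominated convergence shows that $\|z\|e^{-z_1t_0}\widetilde\Phi(z)$ has a nonzero limit, a contradiction.

If $e_1=0$, reparametrize so that $z_2=s^N$ and $z_1=o(z_2)$. As $s\to+\infty$, the same rescaling at both ends gives

$$0=z_2\widetilde\Phi(z)=c_0(1+o(1))+c_1e^{z_1}(1+o(1)),\qquad c_0,c_1>0.$$

So $e^{z_1}$ has a nonzero limit, and by continuity $z_1$ converges along this ray. Its Laurent series therefore has no positive powers, and $z_1$ is bounded for all large $s$. Now follow a ray on which $z_2\to-\infty$. Laplace's method at the interior minimum of $\varphi$ gives $\widetilde\Phi\ne0$, again a contradiction. $\square$

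## B Remaining Proofs

### B.1 Proof of Lemma 1

Suppose $2\sigma\|z\|<1$. Split $z$ into real and imaginary parts. The Cauchy–Schwarz and Jensen inequalities give

$$|\Phi_\nu(z)-1|\le\mathbb E\,e^{|\langle z,\epsilon\rangle|}-1\le2^{2\sigma\|z\|}-1<1.$$

For the second claim, center $\mu$ and let $v$ be a top unit eigenvector of its covariance. Suppose $\Phi_\mu(\zeta v)\ne0$ on $|\zeta|<r$. Its logarithm vanishes at $0$ and has real part at most $r\operatorname{diam}\mu$. Carathéodory's inequality bounds the second Taylor coefficient, giving $\frac12\|\operatorname{Cov}\mu\|_{\rm op}\le2\operatorname{diam}\mu/r$. $\square$

### B.2 Proof of Theorem 2

We first record:

$$\text{prime signals with equal means and a common component are equal.}\tag{2}$$

Indeed, their transforms have the same divisor, so their ratio is $e^g$ with $g$ entire and $g(0)=0$. By Hadamard's theorem, $g$ is linear on each line through $0$. Equal means give $\nabla g(0)=0$, so $g=0$.

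In the theorem, $\mu$ and $\mu'$ have equal means. If $\mu=\mu'$, then $\nu=\nu'$, because the characteristic function of $\mu$ is nonzero on a dense set. So suppose $\mu\ne\mu'$. By (2), they have no common component.

(a) We may assume $\sigma_*(\mu)\ge\sigma_*(\mu')$. Some ball about $0$ then contains zeros of $\Phi_\mu$, while both noise transforms are holomorphic and zero-free on it. In this ball, $\Phi_\mu\Phi_\nu=\Phi_{\mu'}\Phi_{\nu'}$ forces $\Phi_\mu$ and $\Phi_{\mu'}$ to have the same zeros. They therefore share a component, a contradiction.

Next let $\nu$ be sub-Gaussian. Then $\mu*\nu$ has all exponential moments, and hence so does $\nu'$. The product identity holds on $\mathbb C^d$, so

$$\Phi_\nu/\Phi_{\mu'}\quad\text{and}\quad\Phi_{\nu'}/\Phi_\mu\quad\text{are entire.}\tag{3}$$

The set $Z(\Phi_\nu)$ has countably many components. By (2), each belongs to at most one $\mu'$. This proves the last assertion of the theorem.

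(b) Restrict (3) to lines $\mathbb Cv$ with $v$ real, and apply (F1). This gives the contradiction

$$\operatorname{diam}\mu\le\operatorname{diam}\nu'<\operatorname{diam}\mu'\le\operatorname{diam}\nu<\operatorname{diam}\mu.$$

(c) Up to a zero-free factor, the transform of each summand is an entire function of one linear or quadratic form. So every component of $Z(\Phi_\nu)$ is algebraic. By (F1), a prime signal has no algebraic component. This contradicts (3).

For sharpness, take a centered prime curve signal $\mu$ and a rotation $\mu'\ne\mu$ of it. They have the same diameter and cumulant scale. Choose $\nu=\mu'$ and $\nu'=\mu$. $\square$

### B.3 Proof of Theorem 3

*Consistency.* The laws $Q_\xi$ form a compact, hence tight, family. So the empirical law converges to $Q_\xi$ in expected bounded-Lipschitz distance, uniformly on $\mathcal K$. By the triangle inequality, so does $Q_{\widehat\xi}$.

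Let $G$ be a continuous map from $\mathcal K$ to a metric space that depends only on $Q_\xi$. By compactness, it is a bounded and uniformly continuous function of $Q_\xi$. Hence

$$\sup_{\mathcal K}\mathbb E\operatorname{dist}\big(G(\widehat\xi),G(\xi)\big)\to0.\tag{4}$$

By Theorem 2, this applies to $G(\xi)=\mathcal M$.

*Attaining $\tau^*$.* Equation (4) also applies to $|\Psi_j|$. This function is continuous because $\Psi_j$ is the expectation of a bounded, almost surely continuous function of two samples. It depends only on $Q_\xi$ because $Q_\xi$ determines $(\mu,\nu)$, and an embedded arc determines its order up to reversal.

We can therefore choose $m_n\to\infty$ so slowly that $m_n=o(\sqrt n)$ and

$$\sup_{\mathcal K}\mathbb E\max_{j\le m_n}\big||\Psi_j(\widehat\xi)|-|\Psi_j(\xi)|\big|\to0.$$

Each $\tau(y^{(j)},\theta)$ is a U-statistic with kernel bounded by one, so its variance is $O(1/n)$. It follows that $\liminf_n\mathbb E|\tau(\widehat y,\theta)|\ge\sup_j|\Psi_j(\xi)|$.

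Put $\chi(t)=\mathbb E\operatorname{sgn}(t+U_1-U_2)$. This function is continuous, and $\chi(Mt)\to\operatorname{sgn}t$ as $M\to\infty$. We have

$$\Psi_j=\mathbb E\big[\chi(s_j(x_1)-s_j(x_2))\operatorname{sgn}(\theta_1-\theta_2)\big].$$

By the theorems of Lusin and Weierstrass, any measurable $Ms$ is a limit in $Q_\xi$-probability of rational polynomials. Letting $M\to\infty$ gives $\sup_j|\Psi_j|\ge\tau^*$.

*The oracle bound.* Condition on the observations and on any auxiliary randomness. The $\theta_i$ are then independent, and changing one of them changes $\tau$ by at most $4/n$. So $\tau$ is within $O(n^{-1/2})$ in $L^1$ of

$$\frac1{n(n-1)}\sum_{i\ne j}g(x_i,x_j)\operatorname{sgn}(y_i-y_j),\qquad g(x_1,x_2)=\mathbb E[\operatorname{sgn}(\theta_1-\theta_2)\mid x_1,x_2].$$

Fix $\eta>0$. Choose a finite partition of $\mathbb R^d$ such that the conditional expectation $g_0$ of $g$ on pairs of cells satisfies $\mathbb E|g-g_0|\le\eta$. Replacing $g$ by $g_0$ costs at most $\eta$ in expectation, whatever the scores. By antisymmetry, $g_0$ vanishes within a cell.

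Choose a uniformly random sample point from each occupied cell, and give its score to the whole cell. This preserves the sum with $g_0$ on average. The absolute value of that sum is thus at most its maximum over scores that are constant on cells.

Such scores induce only finitely many orderings of the cells. For each ordering, the law of large numbers gives a limit of absolute value at most $\tau^*$. Let $\eta\to0$. $\square$

### B.4 Proof of Theorem 4

Write $\Phi_\beta=\Phi_{\mu_\beta}$. By Hurwitz's theorem, $J_n$ is lower semicontinuous, so a minimizer exists. Define $J$ by replacing $\bar x$ and $\widehat\Phi$ in (1) with their expectations.

The variance of $\widehat\Phi(z)$ is $O(1/n)$ uniformly on $\|z\|\le2r$. The mean value inequality then gives $\mathbb E\sup_B|J_n-J|^2=O(1/n)$. The function $J$ vanishes on $B_0=\{\beta\in B:\mu_\beta=\mu\}$. Since $\beta\mapsto\gamma_\beta$ is Lipschitz on $B$, it suffices to prove

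$$J(\beta)\ge c\operatorname{dist}(\beta,B_0)\quad\text{for some }c>0.$$

Suppose instead that $\beta_l\notin B_0$, $\beta_l\to\beta$, and $J(\beta_l)=o(\operatorname{dist}(\beta_l,B_0))$. On $\|z\|\le r$, $|\Phi_\nu|$ is bounded below. Every zero of $\Phi_\beta$ in the open ball is a limit of zeros of $\Phi_{\beta_l}$, and is therefore a zero of $\Phi_\mu$. Such zeros exist, and the means agree. By (2), $\beta\in B_0$.

Pass to a subsequence along which $(\beta_l-\beta)/\|\beta_l-\beta\|$ converges. Let $\dot\Phi$ be the derivative of $\Phi_\beta$ in the limiting direction. If zeros $z_l$ of $\Phi_{\beta_l}$ converge to $z$ with $\|z\|<r$, then

$$\Phi_\mu(z_l)=-\|\beta_l-\beta\|\big(\dot\Phi(z)+o(1)\big).$$

So $\dot\Phi$ vanishes at all zeros of $\Phi_\mu$ in the ball. By primality, $H=\dot\Phi/\Phi_\mu$ is entire. Conservation of mass gives $H(0)=0$, and the mean term of $J$ gives $\nabla H(0)=0$.

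Differentiating under the integral gives $|\dot\Phi(z)|\le C(1+\|z\|)\Phi_\mu(\operatorname{Re}z)$. Fix a regular direction $u$. The function $H(\zeta u)$ has exponential type, being an entire quotient of two such functions. By Lemma 2(b), it is polynomially bounded on the four diagonal rays. By the Phragmén–Lindelöf principle, it is a polynomial.

This polynomial grows at most linearly on the real axis and vanishes to second order at $0$, so it is zero. Regular directions are dense, so $\dot\Phi=0$. This contradicts injectivity of the differential. $\square$
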